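# From pseudo enclosures to enclosures in multi-objective mixed-integer nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relax-and-refine scheme of Eichfelder, Link, Volkwein and Warnow returns a pseudo enclosure, which may miss the nondominated set. We determine when it can be replaced by an enclosure, and at what cost. For continuous constraints with convergent affine estimators, we give an algorithm that solves only mixed-integer linear problems. It always returns an enclosure, with an explicit instance-dependent bound on its width. We also identify the infimum of the widths that can be certified from strict estimators.

If the right-hand side of the nonlinear constraints may be raised to a level in $[0,\theta]$ chosen by the algorithm, every width $\varepsilon>0$ can be reached. Consider $r$ objectives of range $\Delta$ and $p$ normalized constraints of Hölder smoothness $s\in[1,2]$, each in at most $l\ge2$ variables. Then a deterministic method needs $O(p\,\theta^{-l/s}(\Delta/\varepsilon)^{r(l-1)/s})$ constraint evaluations. For small $\theta$ and $\varepsilon/\Delta$, this order is optimal among always correct methods based on point evaluations.

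**Key Words:** multi-objective optimization, nonconvex optimization, mixed-integer optimization, enclosure, evaluation complexity.

**Mathematics subject classifications (MSC 2010):** 90C11, 90C26, 90C29, 90C60

## 1 Introduction

The nondominated set of a multi-objective mixed-integer nonlinear problem can rarely be computed exactly. A common substitute is an enclosure, i.e., a union of thin boxes that covers this set; see [4] for a recent survey. Enclosures are computed by branch-and-bound methods [5, 8] and by image space methods [9]. Their upper bounds come from feasible points, which a subsolver or the structure of the problem has to supply.

Relax-and-refine methods [3, 11, 15] work with mixed-integer linear problems (MILPs), whose solutions typically violate the nonlinear constraints. Eichfelder, Link, Volkwein and Warnow [7] developed such a method for general continuous constraints. Their main result [7, Theorems 4.5 and 5.12] is finite termination with a *pseudo* enclosure of prescribed width. Since points violating the constraints by at most $\theta$ are accepted, the output is not guaranteed to enclose the nondominated set. As they point out, the same holds for the $\theta$-feasible problem and for other explicitly prescribed relaxations. We strengthen their result in three steps.

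First, under the same continuity assumption and without a solver for the nonconvex patch problems, we compute an enclosure of the nondominated set together with a pseudo enclosure of prescribed width (Theorem 4.3). The width of the enclosure is controlled by a gap between an inner and an outer problem. It can be made arbitrarily small if every nondominated point is a limit of images of strictly feasible points. Without this condition, every width is still reached for the problem with some right-hand side $\lambda\in[0,\theta]$ (Corollary 4.4).

Second, we characterize what is possible for the unchanged problem. Each instance has an explicit threshold $w^*$. Every width above $w^*$ can be certified, and no width below $w^*$ can be certified from strict affine estimators (Theorem 5.2). The method attaining the threshold uses quantifier elimination and is of theoretical interest only.

Third, we find the exact worst-case order of the cost when the level $\lambda$ may be chosen. For normalized constraints of smoothness $s\in[1,2]$ in at most $l\ge 2$ variables, a pseudo enclosure takes $O(p\,\theta^{-l/s})$ evaluations. An enclosure of width $\varepsilon$ takes
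$$\Theta\big(p\,\theta^{-l/s}(\Delta/\varepsilon)^{r(l-1)/s}\big)$$
evaluations for small $\theta$ and $\varepsilon/\Delta$ (Theorems 6.4 and 6.5). The upper bound is deterministic and does not depend on the total number of variables. To our knowledge, neither the threshold nor this rate was known.

Several ingredients come from earlier work. Feasible points are obtained by restricting the right-hand side in [13, 16], and the constraint violation is treated as an objective in [6]. Grid queries in the image space go back to [18], and halving arguments for enclosures appear in [9]. That finite precision only permits termination on robust instances is the theme of [10]. The closest complexity results known to us are those for level sets [2] and for single-objective problems with approximately satisfied constraints [11, 19]. Our level selection is modeled on the method of conditional expectations [1], and our lower bound uses the classical technique of hidden bumps [17].

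Section 2 fixes the notation. Section 3 describes the algorithm, which is analyzed in Section 4. The threshold is derived in Section 5 and the complexity bounds in Section 6.

## 2 Definitions and notations

Vector inequalities are meant componentwise, $e$ is the all-one vector, and $[r]:=\{1,\dots,r\}$. We study
$$\min f(x)\quad\text{s.t.}\quad x\in\Omega,\qquad g_j(x^j)\le 0\ \text{ for } j\in[p],\tag{MOP}$$
where $\Omega:=\{x\in X\mid Ax\le b,\ x_I\in\mathbb Z^{|I|}\}$ for a compact box $X\subseteq\mathbb R^n$. The subvector $x^j$ has $l_j$ components and ranges over the projection $X_j$ of $X$. As in [7], the functions $g_j\colon X_j\to\mathbb R$ are continuous, $f\colon\mathbb R^n\to\mathbb R^r$ is affine, and the feasible set is nonempty. After a translation, $f(\Omega)\subseteq(0,\Delta]^r$ for a known $\Delta$. All computations are assumed to be exact.

Let $G(x):=\max_j g_j(x^j)$. For a *level* $\lambda\in\mathbb R$ we put
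$$S^\lambda:=\{x\in\Omega\mid G(x)\le\lambda\},\qquad P^\lambda:=f(S^\lambda)+\mathbb R^r_+ .$$
A point $y'$ *dominates* $y$ if $y'\le y$ and $y'\ne y$. The points of $f(S^\lambda)$ that are dominated by no point of $f(S^\lambda)$ form the *nondominated set* $\mathcal N^\lambda$, and $\mathcal N:=\mathcal N^0$. By compactness, $P^\lambda$ is closed and equals $\mathcal N^\lambda+\mathbb R^r_+$. With $\min\emptyset=\infty$, the function
$$v(y):=\min\{G(x)\mid x\in\Omega,\ f(x)\le y\}$$
satisfies $y\in P^\lambda$ if and only if $v(y)\le\lambda$.

**Definition 2.1** ([5, 7]) *For finite sets $L,U\subseteq\mathbb R^r$ let $E(L,U):=(L+\mathbb R^r_+)\cap(U-\mathbb R^r_+)$. Its* width *is the maximum of $\min_i(u_i-\ell_i)$ over all $\ell\in L$ and $u\in U$ with $\ell\le u$. It is an* enclosure *of $\mathcal N^\lambda$ if it contains $\mathcal N^\lambda$. It is a* $\theta$-pseudo enclosure *if $\mathcal N\subseteq L+\mathbb R^r_+$ and $\mathcal N^\theta\subseteq U-\mathbb R^r_+$.*

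To *split* a box means to halve all of its edges. The boxes obtained from $X_j$ by repeated splitting are called *dyadic*.

**Assumption 2.2** *For every $j$ and every dyadic box $B\subseteq X_j$ we can compute affine functions with $g_B^-\le g_j\le g_B^+$ on $B$ and constant difference $\operatorname{err}(B):=g_B^+-g_B^-$. For every $\eta>0$, only finitely many dyadic boxes have $\operatorname{err}(B)>\eta$.*

The shifted least squares estimators of [7, Section 5] have this property for every continuous $g_j$. Indeed, let $o$ be the oscillation of $g_j$ on $B$. Comparison with a constant fit bounds the residual at each vertex by $2^{l_j/2}o$. The affine fit therefore differs from $g_j$ by at most $(2+2^{l_j/2})o$ on $B$, and $g_j$ is uniformly continuous.

## 3 Main algorithm for computing an enclosure

The algorithm maintains a partition $\mathcal R_j$ of each $X_j$ into dyadic boxes, initially $\mathcal R_j=\{X_j\}$. It takes a level $\lambda\ge0$, an accuracy $\eta>0$ and a grid size $\delta>0$. The original problem corresponds to $\lambda=0$.

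### Test a point of the image space

To decide whether $y\in P^\lambda$, we minimize the relaxed constraint violation:
$$\min\tau\quad\text{s.t.}\quad x\in\Omega,\ f(x)\le y,\quad B_j\in\mathcal R_j,\ x^j\in B_j,\ g^-_{B_j}(x^j)\le\tau\ \text{ for } j\in[p].\tag{R$(y)$}$$
This is a MILP with one additional binary variable per box. It is infeasible exactly if $v(y)=\infty$. Otherwise, take an optimal solution, choose $j$ maximizing $g^+_{B_j}(x^j)$, and call $B:=B_j$ the *critical box*. Then
$$g_B^-(x^j)\le\tau\le v(y)\le G(x)\le g_B^+(x^j).\tag{3.1}$$
The second inequality holds because every $x'\in\Omega$ with $f(x')\le y$ is feasible for (R$(y)$) with the value $G(x')$. The last one follows from the choice of $j$.

**Algorithm 1** `test` routine

*Input:* point $y$, level $\lambda$, accuracy $\eta$.

1. Solve (R$(y)$). If it is infeasible or $\tau>\lambda$, return `out`.
2. Let $B$ be the critical box. If $g_B^+(x^j)\le\lambda$, return `in` and $x$.
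3. If $\operatorname{err}(B)\le\eta$, return `open` and $x$.
4. Split $B$ in $\mathcal R_j$ and go to step 1.

### General scheme

Let $m:=\lceil\Delta/\delta\rceil$, and let $D$ consist of the points of $\delta\{0,\dots,m-1\}^r$ with at least one zero component. We search along the diagonals $y_a(k):=a+k\delta e$, $a\in D$. All tested points belong to
$$\Gamma:=\{y_a(k)\mid a\in D,\ k\in[m]\}.$$
Note that $|D|\le rm^{r-1}$ and $|\Gamma|\le M:=rm^r$. For a finite set $Z$ we use a grid version of the local upper bounds of [14]:
$$U(Z):=\{u\in\delta[m]^r\mid \text{no } z\in Z\text{ satisfies } z\le u-\delta e\}.$$

**Algorithm 2** General scheme for computing an enclosure

*Input:* level $\lambda$, accuracy $\eta$, grid size $\delta$. For every $a\in D$:

1. Set $(\alpha,\alpha')=(0,m+1)$. While $\alpha'-\alpha>1$, test $y_a(k)$ for $k=\lfloor(\alpha+\alpha')/2\rfloor$. Set $\alpha=k$ if the answer is `out`, and $\alpha'=k$ otherwise.
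2. Set $(\beta,\beta')=(0,m+1)$. While $\beta'-\beta>1$, test $y_a(k)$ for $k=\lfloor(\beta+\beta')/2\rfloor$. Set $\beta'=k$ if the answer is `in`, and $\beta=k$ otherwise.

*Output:* the set $L$ of the final points $y_a(\alpha)$, the set $Z$ of all $f(x)$ returned with `in`, and the set $Z^+$ of all $f(x)$ returned with `in` or `open`.

## 4 Correct and finite termination

We first analyze a single test and then the bound sets.

**Proposition 4.1** *Under Assumption 2.2, Algorithm 1 terminates. The answer `out` implies $y\notin P^\lambda$. The answer `in` implies $x\in S^\lambda$. The answer `open` implies $x\in S^{\lambda+\eta}$ and $\lambda-\eta<v(y)\le\lambda+\eta$. In particular, the answer is `in` whenever $y\in P^{\lambda-\eta}$.*

*Proof.* Only the finitely many boxes with $\operatorname{err}(B)>\eta$ can be split, each at most once. The claims on `out` and `in` follow from (3.1). If step 3 is reached, then
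$$g_B^-(x^j)\le\lambda<g_B^+(x^j).\tag{4.1}$$
By (3.1), the numbers $v(y)$ and $G(x)$ lie between the same two values. These differ by at most $\eta$ if the answer is `open`. □

**Lemma 4.2** *Let $L$ be the output of Algorithm 2 and let $Z'\subseteq\mathbb R^r$ be finite.*

*(i) It holds that $P^\lambda\subseteq L+\mathbb R^r_+$.*

*(ii) If $Z'\subseteq f(S^\mu)$ for some level $\mu$, then $\mathcal N^\mu\subseteq U(Z')-\mathbb R^r_+$.*

*(iii) If $L+k\delta e\subseteq Z'+\mathbb R^r_+$ for some $k\in\mathbb N$, then $E(L,U(Z'))$ has width at most $k\delta$.*

*Proof.* For $y\in(0,\Delta]^r$ let $u\in\delta[m]^r$ be its upward rounding, so that $u-\delta e<y\le u$.

(i) Let $y\in f(S^\lambda)$ and write $u-\delta e=y_a(k)$ with $a\in D$ and $k\ge0$. Then $y_a(k+1)\in P^\lambda$. On the other hand $y_a(\alpha)\notin P^\lambda$, because this point was answered `out` or has a zero component. Hence $\alpha\le k$ and $y_a(\alpha)\le y$.

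(ii) Let $y\in\mathcal N^\mu$. A point $z\in Z'$ with $z\le u-\delta e$ would dominate $y$. Thus $u\in U(Z')$.

(iii) Let $\ell\in L$ and $u\in U(Z')$, and choose $z\in Z'$ with $z\le\ell+k\delta e$. For some $i$ we have $u_i-\delta<z_i\le\ell_i+k\delta$. As $u_i-\ell_i$ is an integer multiple of $\delta$, it is at most $k\delta$. □

The width of the enclosure is governed by the *gap*
$$\gamma(\lambda,\eta):=\inf\{\sigma\ge0\mid P^{\lambda+\eta}+\sigma e\subseteq P^{\lambda-\eta}\}\in[0,\infty].$$
It is nondecreasing in $\eta$, and the infimum is attained if it is finite.

**Theorem 4.3** *Let Assumption 2.2 hold, and let $\lambda\ge0$ and $\delta,\eta>0$. Algorithm 2 terminates after at most $2rm^{r-1}\lceil\log_2(m+1)\rceil$ tests, and the following statements hold.*

*(i) The set $E(L,U(Z))$ is an enclosure of $\mathcal N^\lambda$ of width less than $\gamma(\lambda,\eta)+2\delta$. If the gap is finite, then also $L+(\gamma(\lambda,\eta)+2\delta)e\subseteq Z+\mathbb R^r_+$.*

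*(ii) The set $E(L,U(Z^+))$ has width at most $\delta$. For $\lambda=0$ it is an $\eta$-pseudo enclosure.*

*(iii) If $|v(y)-\lambda|>\eta$ for all $y\in\Gamma$, then no answer is `open`. Whenever no answer is `open`, the enclosure in (i) has width at most $\delta$.*

*Proof.* Each bisection takes at most $\lceil\log_2(m+1)\rceil$ tests. By Proposition 4.1 we have $Z\subseteq f(S^\lambda)$ and $Z^+\subseteq f(S^{\lambda+\eta})$. The enclosure and pseudo enclosure properties thus follow from Lemma 4.2 (i) and (ii). It remains to bound the widths. Fix $a\in D$ and the final values of $\alpha$ and $\beta$.

(ii) Since $y_a(m)\ge\Delta e$ lies in $P^\lambda$, we have $\alpha<m$. Hence $y_a(\alpha+1)$ was tested and answered `in` or `open`. It therefore lies in $Z^++\mathbb R^r_+\subseteq P^{\lambda+\eta}$, and Lemma 4.2 (iii) applies with $k=1$.

(i) Let $\gamma:=\gamma(\lambda,\eta)$ be finite and put $k:=\lceil\gamma/\delta\rceil+1$. From $y_a(\alpha+1)\in P^{\lambda+\eta}$ we get $y_a(\alpha+k)\in P^{\lambda-\eta}$. In particular, $P^{\lambda-\eta}$ is nonempty and contains $y_a(m)$. By Proposition 4.1 it does not contain $y_a(\beta)$. Thus $\beta<m$ and $\beta<\alpha+k$. Consequently $y_a(\beta+1)$ was answered `in`, and $y_a(\alpha+k)\in Z+\mathbb R^r_+$. Now use Lemma 4.2 (iii) and $k\delta<\gamma+2\delta$.

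(iii) The first claim follows from Proposition 4.1. The second follows from (ii), since then $Z=Z^+$. □

With $\lambda=0$, $\eta=\theta$ and $\delta<\varepsilon$, part (ii) provides the output promised by [7, Theorem 4.5]. The other two parts yield enclosures of prescribed width.

**Corollary 4.4** *Let Assumption 2.2 hold and let $\varepsilon,\theta>0$.*

*(i) Let $\varepsilon>\gamma_0:=\lim_{\eta\downarrow0}\gamma(0,\eta)$. Running Algorithm 2 with $\lambda=0$ and $\delta=\eta=2^{-k}$ for $k=1,2,\dots$ yields an enclosure of $\mathcal N$ of width at most $\varepsilon$ after finitely many runs. If $\mathcal N$ lies in the closure of $f(\{x\in\Omega\mid G(x)<0\})$, then $\gamma_0=0$.*

*(ii) Let $\delta=\varepsilon$ and $\eta=\theta/(4M)$. For at least one of the levels $\lambda=i\theta/M$, $i=0,\dots,M$, Algorithm 2 returns an enclosure of $\mathcal N^\lambda$ of width at most $\varepsilon$. It is also a $\theta$-pseudo enclosure.*

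*Proof.* (i) The first claim follows from Theorem 4.3 (i). For the second, fix $\sigma>0$. The open sets $O_\eta:=f(S^{-\eta})-\sigma e+\operatorname{int}\mathbb R^r_+$ grow as $\eta\downarrow0$. They cover $\mathcal N$, and hence the compact set $f(S^0)$, so one of them contains $f(S^0)$. For this $\eta$, the compact sets $S^{\eta'}\setminus f^{-1}(O_\eta)$ decrease to the empty set as $\eta'\downarrow0$. Thus $f(S^{\eta'})\subseteq O_\eta$ for some $\eta'\in(0,\eta]$, which gives $\gamma(0,\eta')\le\sigma$.

(ii) Each of the at most $M$ values $v(y)$, $y\in\Gamma$, is within distance $\eta$ of at most one of the $M+1$ levels. Theorem 4.3 (iii) applies to a remaining level. The last claim follows from Lemma 4.2, because $P^0\subseteq P^\lambda$ and $Z\subseteq f(S^\theta)$. □

**Remark 4.5** The gap is unavoidable if the output has to be backed by feasible points. Suppose that $L+\sigma e\subseteq Z+\mathbb R^r_+$, and that the output stays valid when all $g_j$ are shifted by $\pm\eta$. This means $\mathcal N^\eta\subseteq L+\mathbb R^r_+$ and $Z\subseteq f(S^{-\eta})$, which implies $\sigma\ge\gamma(0,\eta)$.

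## 5 The smallest certifiable width

Definition 2.1 does not ask for feasible points, so Remark 4.5 leaves room for thinner enclosures. The exact limit is described by the following set, a counterpart of the possibly efficient points known from optimization under uncertainty [12].

**Definition 5.1** *For $\eta>0$, consider all problems obtained from (MOP) by replacing each $g_j$ by a continuous $g_j'\colon X_j\to\mathbb R$ with $\|g_j'-g_j\|_\infty\le\eta$. Let $\mathcal M(\eta)$ be the union of their nondominated sets, and put*
$$w(\eta):=\sup_{y,y'\in\mathcal M(\eta)}\ \min_{i\in[r]}(y_i-y_i'),\qquad w^*:=\lim_{\eta\downarrow0}w(\eta).$$

The limit exists by monotonicity. We consider methods that know $\Omega$ and $f$ and learn about the $g_j$ only through affine under- and overestimators on boxes, where single points are allowed. Such a method is *sound* if its output encloses the nondominated set of every continuous instance consistent with the estimators it has received. Estimators are *strict* if $g_B^-<g_j<g_B^+$ on the closed box $B$, as is the case for bounds with a positive safety margin.

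**Theorem 5.2** *(i) There is a sound method that, under Assumption 2.2, returns an enclosure of $\mathcal N$ of width at most $\varepsilon$ after finitely many steps whenever $\varepsilon>w^*$.*

*(ii) If $\varepsilon<w^*$, no sound method that receives strict estimators returns an enclosure of width at most $\varepsilon$ after finitely many steps.*

*Proof.* (i) Given $\eta>0$, split boxes until all of them satisfy $\operatorname{err}(B)\le\eta$, and set
$$F_j^{\rm in}:=\bigcup_{B\in\mathcal R_j}\{z\in B\mid g_B^+(z)\le0\},\qquad F_j^{\rm out}:=\bigcup_{B\in\mathcal R_j}\{z\in B\mid g_B^-(z)\le0\}.$$
Then
$$\{g_j\le-\eta\}\subseteq F_j^{\rm in}\subseteq\{g_j\le0\}\subseteq F_j^{\rm out}\subseteq\{g_j\le\eta\}.$$
For $x\in\Omega$ let
$$T(x):=\{\tilde x\in\Omega\mid \tilde x^j\in F_j^{\rm in}\cup\{x^j\}\text{ for all }j\in[p]\}.$$
Let $\mathcal C$ consist of all $x\in\Omega$ such that $x^j\in F_j^{\rm out}$ for all $j$ and no point of $f(T(x))$ dominates $f(x)$. We claim that
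$$\mathcal N\subseteq f(\mathcal C)\subseteq\mathcal M(\eta).\tag{5.1}$$

If $x\in S^0$, then $T(x)\subseteq S^0$. This proves the first inclusion, using only the validity of the estimators. For the second, let $x\in\mathcal C$ and define
$$g_j'(z):=\max\big\{g_j(z)-\eta,\ \min\{g_j(z)+\eta,\ \|z-x^j\|_\infty\}\big\}.$$
This function is continuous and within $\eta$ of $g_j$. We have $g_j'(x^j)\le0$, and $g_j'(z)\le0$ implies $g_j(z)\le-\eta$ or $z=x^j$. The perturbed feasible set thus contains $x$ and is contained in $T(x)$. Hence $f(x)$ is nondominated for the perturbed problem, which proves (5.1).

Let $L$ be the set of all $\ell\in\delta\{0,\dots,m-1\}^r$ for which the cube $[\ell,\ell+\delta e]$ meets $f(\mathcal C)$. Since $\Omega$, $F_j^{\rm in}$ and $F_j^{\rm out}$ are finite unions of polytopes, this condition is a first-order statement built from linear inequalities. It can be decided by Fourier–Motzkin elimination. By (5.1), the set $E(L,L+\delta e)$ encloses $\mathcal N$ and has width at most $w(\eta)+2\delta$. Repeat this with $\delta=\eta=2^{-k}$ until the width is at most $\varepsilon$.

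(ii) The method has received finitely many strict inequalities on compact boxes. For some $\eta>0$ they remain valid for all perturbations in Definition 5.1. By soundness, the output contains $\mathcal M(\eta)$. For any $y,y'\in\mathcal M(\eta)$ there are then $\ell\in L$ and $u\in U$ with $\ell\le y'$ and $y\le u$. So the width is at least $w(\eta)\ge w^*$. □

**Example 5.3** For $f(x)=1+x$ and $g_1(x)=\min\{x,1-x\}$ on $[0,2]$ we have $\mathcal N=\{1\}$. For $0<\eta\le1$, the constraint $g_1+\eta$ leads to the nondominated point $2+\eta$. Thus $w^*\ge1$, and Corollary 4.4 (i) cannot hold unconditionally. For $f(x)=(1+x,2-x)$ and $g_1\equiv0$ on $[0,1]$ we have $w^*=0$ and $\gamma_0=\infty$. Here arbitrarily thin enclosures can be certified, although strict estimators certify no point as feasible.

**Remark 5.4** The nested quantifiers in the definition of $\mathcal C$ reflect a real difficulty: distinguishing $w^*=0$ from $w^*=1$ is $\Pi_2^p$-hard. Deciding $\forall\xi\,\exists\zeta\ \varphi(\xi,\zeta)$ for a formula $\varphi$ in conjunctive normal form is $\Pi_2^p$-complete [20]. Adding a new universal variable to every clause, we may assume that $\varphi$ is satisfiable. Minimize $1+t$ over binary $\xi,\zeta,t$ subject to linear constraints saying that each clause holds or $t=1$, and let $g_j(\xi_j)\equiv0$. A perturbation can restrict each $\xi_j$ to any subset of $\{0,1\}$. Hence $\mathcal M(\eta)=\{1\}$ if the quantified formula is true, and $\mathcal M(\eta)=\{1,2\}$ otherwise.

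## 6 Size of the box-based relaxations

We now make Corollary 4.4 (ii) quantitative. Let $[g]_1$ be the Lipschitz constant of $g$ with respect to $\|\cdot\|_\infty$. For $1<s\le2$ let $[g]_s$ be the least constant with
$$\|\nabla g(z)-\nabla g(z')\|_1\le[g]_s\|z-z'\|_\infty^{s-1}\quad\text{for all }z,z'.$$

**Assumption 6.1** *We are given $s\in[1,2]$ and $l\ge2$ such that $X_j=[0,1]^{l_j}$, $l_j\le l$ and $[g_j]_s\le1$ for all $j$. An* evaluation *of $g_j$ at a point returns its value and, if $s>1$, its gradient.*

From now on, $C$ denotes constants that depend only on $r$, $l$ and $s$. For a cube $B$ with center $c$ and side $h$, put $d_B:=\nabla g_j(c)$ if $s>1$ and $d_B:=0$ if $s=1$. The function $z\mapsto g_j(z)-d_B^\top z$ is $h^{s-1}$-Lipschitz on $B$. Hence one evaluation provides the estimators
$$g_B^\pm(z):=g_j(c)+d_B^\top(z-c)\pm h^s/2,\qquad\operatorname{err}(B)=h^s .$$

Let $0<\theta\le1$. With $\eta=\theta$, Algorithm 2 splits only cubes with $h^s>\theta$. A pseudo enclosure therefore costs at most $Cp\,\theta^{-l/s}$ evaluations. In the same way, Corollary 4.4 (ii) costs at most $Cp\,(M/\theta)^{l/s}$ evaluations if they are shared between the runs. We save a factor $M^{1/s}$ by refining only near one level set. This level set must be small, and its level must be far from all values $v(y)$. Neither property is known in advance.

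### Select the level

Let $H$ be the largest power of two with $H^s\le\theta$, and let $\Lambda:=H^{s-1}$. Then $\Lambda H\le\theta<4\Lambda H$. Dyadic cubes of side $H$ are called *coarse*. A coarse cube $Q$ and its subcubes are called *flat* if $\|d_Q\|_\infty\le2\Lambda$, and *steep* otherwise. For a dyadic cube $B\subseteq Q$ with center $c$ and side $h$ we define the interval
$$V(B):=[g_j(c)-\rho,\ g_j(c)+\rho],\qquad\rho:=(\|d_Q\|_1+2\Lambda)h .$$

**Lemma 6.2** *(i) The interval $V(B)$ contains all values of $g_B^\pm$ on $B$, and $V(B')\subseteq V(B)$ for dyadic $B'\subseteq B$.*

*(ii) If $B$ is flat, then $V(B)$ has length at most $4(l+1)\Lambda h$.*

*(iii) Let $W$ be an interval of length $\omega\ge\Lambda h$. Over all constraints, at most $Cp\,h^{-l}\omega/\theta$ steep cubes of side $h$ satisfy $V(B)\cap W\neq\emptyset$.*

*Proof.* On $Q$, the function $g_j$ is $(\|d_Q\|_1+\Lambda)$-Lipschitz, and $h^s\le\Lambda h$. This gives the first claim of (i). When passing to a child of $B$, the midpoint of the interval moves by at most $\rho/4$ and its radius is halved, which gives the second claim. Part (ii) follows from $\|d_Q\|_1\le2l\Lambda$.

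For (iii), let $d:=\|d_Q\|_\infty>2\Lambda$ be attained in coordinate $i$. Along a column of subcubes of $Q$ in direction $i$, the values of $g_j$ at the centers are monotone, with steps of at least $(d-\Lambda)h\ge dh/2$. As $\rho\le(l+1)dh$, the column contains at most
$$1+\frac{\omega+2\rho}{dh/2}\le4l+5+\frac{\omega}{\Lambda h}\le(4l+6)\frac{\omega}{\Lambda h}$$
cubes whose interval meets $W$. There are at most $pH^{-1}h^{1-l}$ such columns, and $\Lambda H>\theta/4$. □

The steep cubes are thus harmless at every level. The flat cubes and the values $v(y)$ are controlled by choosing nested windows of levels. Set
$$K:=2\prod_{k\ge0}\frac{1+(l+1)2^{-k}}{1-2^{-2k-1}},$$
so that $32\le K<\infty$. Let $h_0$ be the largest power of two with $h_0^s\le\theta/(8KM)$. Then $h_0\le H/8$. Hence the largest integer $\nu$ with $2^{\nu^2+2}\Lambda h_0\le\theta$ satisfies $\nu\ge1$. We put
$$h_k:=2^{k^2-k}h_0,\quad\omega_k:=2^{k^2+2}\Lambda h_0\quad(0\le k<\nu),\qquad h_\nu:=H,\quad\omega_\nu:=\theta .$$
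For $0\le k<\nu$, these definitions give $h_k\le h_{k+1}$, $\Lambda h_{k+1}\le\omega_{k+1}$ and
$$\Lambda h_k=2^{-k-2}\omega_k,\qquad 2^{2k+1}\omega_k\le\omega_{k+1}\le2^{(k+2)^2+2}\Lambda h_0 .\tag{6.1}$$

**Algorithm 3** `select_level` routine

*Input:* tolerance $\theta$, grid size $\delta$. Start with the partitions into coarse cubes, $W_\nu=[0,\theta]$ and $Y_\nu=\Gamma$. For $k=\nu-1,\dots,0$:

1. While some cube $B$ of the partitions has side larger than $h_k$ and $V(B)\cap W_{k+1}\ne\emptyset$, split it.
2. For each $y\in Y_{k+1}$, solve (R$(y)$) and set $V_k(y):=[\tau,\tau+h_k^s]$. If the problem is infeasible, set $V_k(y):=\emptyset$.
3. Give each flat cube $B$ of side $h_k$ in the partitions the weight $\operatorname{vol}(B)/p$, and each $y\in Y_{k+1}$ the weight $1/M$. Choose a closed interval $W_k\subseteq W_{k+1}$ of length $\omega_k$ that minimizes the total weight $\Phi_k$ of those items whose interval, $V(B)$ or $V_k(y)$, meets $W_k$.
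4. Set $Y_k:=\{y\in Y_{k+1}\mid V_k(y)\cap W_k\ne\emptyset\}$.

*Output:* a level $\lambda\in W_0$ at distance more than $h_0^s$ from both endpoints of $W_0$ and from all $V_0(y)$, $y\in Y_0$.

The weight in step 3 is piecewise constant in the position of the window, with finitely many breakpoints, so a minimizer can be computed. We set $\Phi_\nu:=2$.

**Lemma 6.3** *For all $k$ we have $|Y_k|/M\le\Phi_k\le K\omega_k/\theta$. Moreover, the output $\lambda$ exists, and $|v(y)-\lambda|>h_0^s$ for all $y\in\Gamma$.*

*Proof.* The first inequality holds by definition. Let $k<\nu$. By Lemma 6.2 (i), after step 1 the partitions contain every dyadic cube of side $h_k$ whose interval meets $W_{k+1}$. Thus $\Phi_k$ counts all flat dyadic cubes of side $h_k$ whose interval meets $W_k$.

Now consider the items of stage $k$ whose interval meets $W_{k+1}$. The cubes among them lie in flat cubes of side $h_{k+1}$ whose interval also meets $W_{k+1}$. The points among them belong to $Y_{k+1}$. Their total weight is therefore at most $\Phi_{k+1}$. This includes the case $k+1=\nu$, as cubes and points each have total weight at most one.

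By Lemma 6.2 (ii) and (6.1), the interval of each item has length at most $(l+1)2^{-k}\omega_k$. Place a window of length $\omega_k$ uniformly at random inside $W_{k+1}$. The minimal weight is at most the expected weight, so
$$\Phi_k\le\Phi_{k+1}\frac{\omega_k+(l+1)2^{-k}\omega_k}{\omega_{k+1}-\omega_k}\le\Phi_{k+1}\,\frac{\omega_k}{\omega_{k+1}}\cdot\frac{1+(l+1)2^{-k}}{1-2^{-2k-1}} .$$
Multiplying these inequalities gives $\Phi_k\le K\omega_k/\theta$.

Next, we show by downward induction that $y\in\Gamma$ and $v(y)\in W_k$ imply $y\in Y_k$ and, if $k<\nu$, also $v(y)\in V_k(y)$. This is clear for $k=\nu$. For $k<\nu$ we have $y\in Y_{k+1}$ by induction. Let $B$ be the critical box of (R$(y)$) in step 2. By (3.1) and Lemma 6.2 (i), we have $v(y)\in V(B)\cap W_{k+1}$, so $B$ has side at most $h_k$. Again by (3.1), $\tau\le v(y)\le\tau+h_k^s$, and hence $y\in Y_k$.

Finally, $h_0^s\le\Lambda h_0=\omega_0/4$. The levels excluded from the output have total length at most
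$$2h_0^s+3h_0^s|Y_0|\le\frac{\omega_0}{2}+3h_0^s\,\frac{KM\omega_0}{\theta}\le\frac78\,\omega_0 .$$
Thus $\lambda$ exists. Every $v(y)$ lies either outside $W_0$ or in an interval $V_0(y)$ with $y\in Y_0$. In both cases its distance to $\lambda$ exceeds $h_0^s$. □

**Theorem 6.4** *Let Assumption 6.1 hold, and let $0<\theta\le1$ and $0<\varepsilon\le\Delta$. Run Algorithm 3 with $\delta=\varepsilon$, and then Algorithm 2 on the resulting partitions with the selected level and $\eta=h_0^s$. This yields a level $\lambda\in[0,\theta]$ and an enclosure of $\mathcal N^\lambda$ of width at most $\varepsilon$, which is also a $\theta$-pseudo enclosure. The number of evaluations, and hence the number of boxes in each MILP, is at most*
$$C\,p\,\theta^{-l/s}\,(\Delta/\varepsilon)^{r(l-1)/s}.$$
*At most $C(\Delta/\varepsilon)^r$ MILPs are solved.*

*Proof.* The enclosure property and the width follow from Lemma 6.3 and Theorem 4.3 (iii). The pseudo enclosure property follows as in Corollary 4.4 (ii).

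Algorithm 2 performs no further split. Indeed, a cube $B$ to be split would have side larger than $h_0$. By (4.1) it would satisfy $\lambda\in V(B)\cap W_1$, which step 1 of the last stage excludes. Each test therefore takes one MILP, and there are at most $2M$ tests. Algorithm 3 solves at most $\sum_{k\ge1}KM\omega_k/\theta\le2KM$ MILPs. As $m\le2\Delta/\varepsilon$, we have $M\le C(\Delta/\varepsilon)^r$.

It remains to count the cubes. There are at most $pH^{-l}$ coarse ones. Stage $k$ splits only cubes whose side $h$ lies in $(h_k,h_{k+1}]$ and whose interval meets $W_{k+1}$. For fixed $h$, the flat ones have total volume at most $p\Phi_{k+1}$, so there are at most $Kp\,h^{-l}\omega_{k+1}/\theta$ of them. Lemma 6.2 (iii) gives a bound of the same form for the steep ones. Summing over $h$ and using (6.1), stage $k$ creates at most
$$Cp\,h_k^{-l}\,\frac{\omega_{k+1}}{\theta}\le Cp\,\frac{\Lambda}{\theta}\,h_0^{1-l}\;2^{(k+2)^2+2-l(k^2-k)}$$
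cubes. Since $l\ge2$, the last exponent is at most $-k^2+6k+6$, so the sum over $k$ converges. With $\Lambda/\theta\le H^{-1}$, the total number of cubes is at most $CpH^{-1}h_0^{1-l}$. The claim follows from $2H>\theta^{1/s}$ and $2h_0>(\theta/(8KM))^{1/s}$. □

### A matching lower bound

We now consider arbitrary methods that know $\Omega$ and $f$ and access the $g_j$ only by evaluations. They have to return a level $\lambda\in[0,\theta]$ and an enclosure of $\mathcal N^\lambda$ of width at most $\varepsilon$ for every instance satisfying Assumption 6.1. Randomization is allowed, provided that the output is correct for every outcome. The model does not cover solvers with access to a formula for $g_j$.

**Theorem 6.5** *Fix $r\ge1$, $l\ge2$ and $s\in[1,2]$. There are $c,\theta_0>0$ with the following property. For all $p\ge1$, $0<\theta\le\theta_0$ and $0<\varepsilon\le\Delta/9$, there is an instance satisfying Assumption 6.1 on which every such method makes at least*
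$$c\,p\,\theta^{-l/s}\,(\Delta/\varepsilon)^{r(l-1)/s}$$
*evaluations.*

*Proof.* Fix a smooth $1$-periodic function $\psi$ with $\psi(t)=8t$ on $[0,1/4]$. Fix a smooth function $\chi\colon\mathbb R^l\to[0,1]$ with $\chi(0)=1$ and support in $(-1,1)^l$. Choose $c_0>0$ with $c_0^s\ge2\max\{[\psi]_s,[\chi]_s\}$, and put
$$q:=\Big\lfloor\frac{\Delta}{3\varepsilon}\Big\rfloor,\quad N:=q^r,\quad\sigma:=\frac{2\theta}{N},\quad\rho:=c_0\sigma^{1/s},\quad J:=\Big\lfloor\frac{\theta^{-1/s}}{8c_0}\Big\rfloor,\quad T:=\frac1{2J}.$$
Then $N\ge3$, and $J\ge2$ if $\theta_0$ is small. Moreover, $T\ge4c_0\theta^{1/s}\ge4\rho$.

*The instance.* The integer variables are $k\in\{0,\dots,q-1\}^r$, $\xi\in\{0,1\}$, $t\in\{0,\dots,J-1\}$, and $\zeta\in\{0,1\}^p$ with $\sum_j\zeta_j=1$. The continuous variables are $z^1,\dots,z^p\in[0,1]^l$. The linear function $\iota(k):=\sum_{i\in[r]}k_iq^{i-1}$ enumerates the vectors $k$ by $0,\dots,N-1$. We impose the linear constraints
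$$\Big|z^j_1-T\Big(2t+\xi+\frac{\iota(k)}{4N}\Big)\Big|\le1-\zeta_j\qquad(j\in[p])$$
and set
$$f(k,\xi):=\varepsilon(3qe-3k-2\xi e),\qquad g_j(z^j):=\theta\,\psi(z^j_1/T).$$
Then $f(\Omega)\subseteq(0,\Delta]^r$ and $[g_j]_s\le1/2$. The *selected* constraint, i.e., the one with $\zeta_j=1$, has the value $\sigma\iota(k)$. The other constraints can be satisfied by $z^j=0$. In particular, $k=0$ is feasible at level $0$.

*The perturbations.* Fix a run of the method on this instance, with output $\lambda$, $L$ and $U$. Let $i:=\lfloor\lambda/\sigma\rfloor+1$. Then $1\le i\le N-1$ and $(i-1)\sigma\le\lambda<i\sigma$. Let $k^*$ satisfy $\iota(k^*)=i$, and put $y^*:=f(k^*,0)$.

A *dip of type* $\xi\in\{0,1\}$ replaces one function $g_j$ by $g_j-\sigma\chi((\cdot-\bar z)/\rho)$, where
$$\bar z_1=T\Big(2t+\xi+\frac{i}{4N}\Big)\ \text{ for some }t\in\{0,\dots,J-1\},\qquad\bar z_2,\dots,\bar z_l\in2\rho\mathbb Z\cap[0,1].$$
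The perturbed instance is feasible and satisfies Assumption 6.1, because $\sigma\rho^{-s}[\chi]_s\le1/2$. Dips of the same type and with the same $j$ have disjoint supports. The number of dips of each type is at least
$$pJ(2\rho)^{1-l}\ge c\,p\,\theta^{-l/s}(\Delta/\varepsilon)^{r(l-1)/s}.$$
Suppose that the run makes fewer evaluations. Then, for each type, some dip has a support that contains no evaluation point of its constraint. The run is the same on both perturbed instances, so its output is correct for both.

*The dip of type 0.* The pair $(k^*,0)$ becomes feasible at level $\lambda$, since the selected constraint has the value $(i-1)\sigma$ at $\bar z$. Every pair $(k,\xi)$ with $\iota(k)>i$ stays infeasible, since its selected constraint has a value of at least $i\sigma$. The pair $(k^*,1)$ stays infeasible as well. Indeed, the dip is supported in $z_1/T\in(2t-\frac14,2t+\frac12)$, whereas $\xi=1$ forces $z_1/T\in2\mathbb Z+[1,\frac54]$ in the selected constraint. Now $f(k,\xi)\le y^*$ implies $k\ge k^*$, and hence $k=k^*$ or $\iota(k)>i$. Thus $y^*$ is nondominated at level $\lambda$, and some $u\in U$ satisfies $u\ge y^*$.

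*The dip of type 1.* Here $(k^*,1)$ is feasible at level $\lambda$. Hence some $\ell\in L$ satisfies $\ell\le f(k^*,1)=y^*-2\varepsilon e$.

The width of the output is therefore at least $2\varepsilon$, a contradiction. □

## 7 Conclusion

For continuous constraints with convergent estimators, a relax-and-refine method can always return an enclosure of the nondominated set alongside the pseudo enclosure of [7]. With strict estimators, the widths that can be certified for the unchanged problem are determined by $w^*$, except for the borderline case $\varepsilon=w^*$, which we leave open.

If a level in $[0,\theta]$ may be chosen, every width is attainable. Under Assumption 6.1, and for small $\theta$ and $\varepsilon/\Delta$, Theorems 6.4 and 6.5 give the optimal worst-case number of evaluations up to a constant depending on $r$, $l$ and $s$. We do not claim a sharp bound when all constraints are univariate. The algorithms have not been tested numerically, and they use one relaxation for the whole image space. Combining them with the individual relaxations and the bound tightening of [7] is a natural next step.

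## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method.* 4th ed. Wiley, 2016.

[2] F. Bachoc, T. R. Cesari, and S. Gerchinovitz. "The sample complexity of level set approximation". *Proc. AISTATS*, PMLR 130 (2021).

[3] R. Burlacu, B. Geißler, and L. Schewe. "Solving mixed-integer nonlinear programmes using adaptively refined mixed-integer linear programmes". *Optim. Methods Softw.* 35.1 (2020), pp. 37–64.

[4] G. Eichfelder and D. Hoff. *Enclosures and local lower and upper bound sets in multiobjective optimization.* arXiv:2612.37315, 2026.

[5] G. Eichfelder, P. Kirst, L. Meng, and O. Stein. "A general branch-and-bound framework for continuous global multiobjective optimization". *J. Global Optim.* 80 (2021), pp. 195–227.

[6] G. Eichfelder, K. Klamroth, and J. Niebling. "Nonconvex constrained optimization by a filtering branch and bound". *J. Global Optim.* 80 (2021), pp. 31–61.

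[7] G. Eichfelder, M. Link, S. Volkwein, and L. Warnow. "An adaptive relaxation-refinement scheme for multi-objective mixed-integer nonconvex optimization". *Math. Program. Comput.* (2025). DOI: 10.1007/s12532-025-00299-7. Statement numbers refer to the preprint.

[8] G. Eichfelder, O. Stein, and L. Warnow. "A solver for multiobjective mixed-integer convex and nonconvex optimization". *J. Optim. Theory Appl.* (2023). DOI: 10.1007/s10957-023-02285-2.

[9] G. Eichfelder and L. Warnow. "Advancements in the computation of enclosures for multi-objective optimization problems". *Eur. J. Oper. Res.* 310.1 (2023), pp. 315–327.

[10] P. Franek, S. Ratschan, and P. Zgliczynski. "Quasi-decidability of a fragment of the first-order theory of real numbers". *J. Autom. Reason.* 57 (2016), pp. 157–185.

[11] J. Grübel, R. Krug, M. Schmidt, and W. Wollner. "A successive linear relaxation method for MINLPs with multivariate Lipschitz continuous nonlinearities". *J. Optim. Theory Appl.* 198.3 (2023), pp. 1077–1117.

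[12] M. Inuiguchi and M. Sakawa. "Possible and necessary efficiency in possibilistic multiobjective linear programming problems and possible efficiency test". *Fuzzy Sets Syst.* 78 (1996), pp. 231–241.

[13] P. Kirst and C. Füllner. "On the use of restriction of the right-hand side in spatial branch-and-bound algorithms to ensure termination". *Comput. Optim. Appl.* (2025). DOI: 10.1007/s10589-025-00652-5.

[14] K. Klamroth, R. Lacour, and D. Vanderpooten. "On the representation of the search region in multi-objective optimization". *Eur. J. Oper. Res.* 245.3 (2015), pp. 767–778.

[15] M. Link and S. Volkwein. "Adaptive piecewise linear relaxations for enclosure computations for nonconvex multiobjective mixed-integer quadratically constrained programs". *J. Global Optim.* 87 (2023), pp. 97–132.

[16] A. Mitsos. "Global optimization of semi-infinite programs via restriction of the right-hand side". *Optimization* 60 (2011), pp. 1291–1308.

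[17] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[18] C. H. Papadimitriou and M. Yannakakis. "On the approximability of trade-offs and optimal access of web sources". *Proc. 41st FOCS* (2000), pp. 86–92.

[19] A. P. Vinod, A. Israel, and U. Topcu. *Constrained, global optimization of functions with Lipschitz continuous gradients.* arXiv:2011.08997, 2020.

[20] C. Wrathall. "Complete sets and the polynomial-time hierarchy". *Theor. Comput. Sci.* 3 (1976), pp. 23–33.
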